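# Learning Route Distributions without Finding the Hierarchical Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Bayesian networks give tractable distributions over routes once a binary hierarchical map has been chosen, but this choice has so far been made heuristically. We show that it is NP-complete to decide whether some hierarchy makes every route of a dataset valid, even on planar maps. We then show that the hierarchy is not needed. Consider any distribution whose routes are valid for some unknown binary hierarchy with leaf regions of logarithmic size. From polynomially many samples, and in polynomial time, we learn a deterministic and decomposable circuit over simple routes. After a small uniform smoothing, its KL divergence is within ε of that of the best model on the best such hierarchy. For arbitrary simple routes, which may re-enter regions, we give an online learner whose predictions are probabilistic grammars. Up to a vanishing term, its log-loss per route exceeds that of any such hierarchical model by at most three times the sum of the squared re-entry counts. This last term cannot be dropped unless sparse noisy parities are easy to detect.

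## 1 Introduction

Hierarchical maps were introduced by (Choi, Shen, and Darwiche 2017) as a way to scale probabilistic models of routes to large road networks. A hierarchical map, or *hmap*, partitions the intersections of a map into nested regions. A route is *valid* if it enters no region twice. An hmap gives the structure of a Structured Bayesian Network (SBN), in which the path taken inside a region depends only on how the region is entered and left (Shen, Choi, and Darwiche 2018). For binary hmaps with small leaf regions, (Shen et al. 2019) showed that this SBN compiles to a Probabilistic Sentential Decision Diagram (PSDD) of polynomial size (Kisa et al. 2014).

This settles inference for a given hmap, but it does not say which hmap to use. (Shen et al. 2019) proposed a clustering heuristic, and found that the choice has a large effect on predictive accuracy. The heuristic has no guarantee, and it left about a third of their training routes invalid. Later work on routes has improved the encoding, and learns parameters on a structure compiled in advance (Yang, Liang, and Meel 2023).

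In this paper, we ask whether an efficient learner can predict as well as the *best* binary hmap. We first show that finding a suitable hmap is NP-hard. Our main result is that one can nevertheless compete with all of them. Suppose that the routes are valid for some hmap with leaves of logarithmic size. We learn, in polynomial time, a circuit whose smoothed log-loss is within ε of every model on every such hmap. Like a PSDD, the circuit generates only simple routes, and it answers marginal and most probable explanation (MPE) queries in linear time. We assume no independence properties of the data. We then remove the validity assumption, at the price of a weaker representation and an explicit charge for re-entries.

Guarantees of this kind are uncommon for tractable models of unknown structure. The classical example is the algorithm of (Chow and Liu 1968) for trees. For larger treewidth, maximum likelihood is NP-hard (Srebro 2003), and the learner of (Narasimhan and Bilmes 2004) assumes that the data come from the model class. (Bhattacharyya et al. 2024) avoid that assumption for networks of bounded in-degree with a known chordal skeleton. For circuits, structure is usually found by heuristic search (Liang, Bekker, and Van den Broeck 2017), while theory has addressed sample complexity and parameter learning (Aden-Ali and Ashtiani 2020; Leland and Choi 2026).

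The closest idea to ours comes from grammar induction. Maximum likelihood from unparsed strings is NP-hard in general (Cohen and Smith 2012). However, (Clark 2006) learns unambiguous grammars in which a substring that is a constituent once is always a constituent. Valid routes have a similar property. Clark assumes that the data are generated by the grammar, and his bounds depend on how distinguishable its nonterminals are. We need neither condition.

Section 2 reviews hmaps and their route distributions, and Section 3 gives the hardness result. Section 4 presents the main algorithm, Section 5 treats invalid routes, and Section 6 concludes. Proofs are in the Appendix.

## 2 Hierarchical Maps and Their Route Distributions

A *map* is a directed graph $(V,A)$ without loops, on $n$ vertices. A two-way street is a pair of arcs. For each vertex $v$ we add a *start arc*, with head $v$ and no tail, and a *stop arc*, with tail $v$ and no head. There are now $N=|A|+2n$ arcs, and each is a Boolean variable.

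A *route* $x$ consists of a start arc, a simple path, and a stop arc. If arc $e$ precedes arc $f$ on $x$, then $x[e,f]$ denotes the part of $x$ strictly between them. It is a path from $\mathrm{head}(e)$ to $\mathrm{tail}(f)$, possibly with no arcs.

An *hmap* is a binary tree of nonempty vertex sets, called *regions*. The root is $V$, and each inner region is partitioned by its two children. The hmap has *leaf size* $b$ if each leaf contains both ends of at most $b$ arcs. An arc *enters* a region if its head is in the region and its tail is outside or absent. *Leaving* is defined symmetrically. A route is *valid* if it enters each region at most once. Equivalently, its vertices in each region are consecutive.

**Definition 1 (Regional Pair)** *A pair of arcs $(e,f)$ is regional if $e$ enters and $f$ leaves some common region. We write $R(e,f)$ for the smallest region containing $\mathrm{head}(e)$ and $\mathrm{tail}(f)$.*

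Note that $e$ also enters $R(e,f)$ and $f$ also leaves it. If $R(e,f)$ is an inner region, then $\mathrm{head}(e)$ and $\mathrm{tail}(f)$ lie in different children.

**Definition 2 (Hmap Model)** *An hmap model $p$ draws a start arc $e$ and a stop arc $f$ from a joint distribution, and then draws the path between them from $p_{ef}$. For each regional pair, $p_{ef}$ is specified as follows.*

- *If $R(e,f)$ is a leaf, then $p_{ef}$ is any distribution over the simple paths in that leaf from $\mathrm{head}(e)$ to $\mathrm{tail}(f)$.*
- *Otherwise, let $L\ni\mathrm{head}(e)$ and $L'\ni\mathrm{tail}(f)$ be its children. There is a distribution $\theta_{ef}$ over the arcs $m$ from $L$ to $L'$, and*
$$p_{ef}(y\,m\,z)=\theta_{ef}(m)\,p_{em}(y)\,p_{mf}(z).$$

We allow the local distributions to have total mass below one, which covers pairs that no path connects. The recursion generates only valid routes. Each valid route has a unique *derivation tree*, whose nodes are regional pairs.

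Definition 2 includes every parameterization of the joint PSDD constructed in the appendix of (Shen et al. 2019). To see this, orient each undirected route using a fixed order on its endpoints, and condition the PSDD on those endpoints. A node for an inner region then either reduces to the node of one child, or selects a single crossing edge. The selection probabilities depend only on where the path starts or enters, and where it stops or leaves.

The *log-loss* of $p$ on a route distribution $D$ is $\mathcal L_D(p)=\mathbb E_{x\sim D}[-\log p(x)]$, with natural logarithms. It equals $\mathrm{KL}(D\,\|\,p)$ plus the entropy of $D$.

A probabilistic circuit is *decomposable* if the inputs of each and-gate have disjoint variables. It is *smooth* if the inputs of each or-gate have the same variables. It is *deterministic* if at most one input of each or-gate is nonzero under any complete instantiation. These three properties give marginals and MPEs in linear time. A PSDD must also split its variables according to one fixed tree, its vtree. The circuits that we learn need not.

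## 3 The Hardness of Learning a Hierarchical Map

A model has finite log-loss on a dataset only if its hmap makes every route valid. Meeting this requirement is already hard.

**Theorem 1** *Fix any leaf size $b\ge0$. It is NP-complete to decide whether a given set of routes is valid for some hmap of leaf size $b$. This holds on planar maps, with routes of two streets each.*

*Moreover, unless NP = RP, no learner running in time $\mathrm{poly}(N,1/\varepsilon)$ can return, with probability $2/3$, an hmap model of leaf size $b$ within total variation distance $\varepsilon$ of the sampled distribution. This holds even when that distribution is itself such a model.*

The proof is in Appendix A. A route through $u,v,w$ forbids any region that contains $u$ and $w$ but not $v$. Hence, without planarity, the first claim is a form of the forbidden triples problem of (Bryant 1997).

## 4 Learning by Minimum Cuts

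Theorem 1 rules out a learner that commits to one hierarchy. We instead learn a distribution $q_{ef}$ for every pair of arcs that appear in order on some training route. Each pair decides for itself how to split its paths, and these decisions need not agree with any single hmap.

An hmap provides two things that we must now obtain from data. It keeps the two halves of a split path apart, which gives decomposability. It also gives each path a unique split arc, which gives determinism.

### Finding Scopes

Let $X$ be a dataset of $T$ routes. Let $n_{ef}$ count the routes on which $e$ precedes $f$, and let $n_{emf}$ count those on which $e,m,f$ appear in this order. A pair or triple is *seen* if its count is positive.

**Definition 3 (Scope)** *The scopes $I(e,f)$ of the seen pairs are the smallest sets of arcs such that*
$$I(e,f)\supseteq\{m\}\cup I(e,m)\cup I(m,f)\quad\text{for every seen triple }(e,m,f).$$
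*The set $W(e,f)$ consists of $\mathrm{head}(e)$, $\mathrm{tail}(f)$, and the ends of all arcs in $I(e,f)$. A seen triple $(e,m,f)$ is separable if $W(e,m)\cap W(m,f)=\emptyset$.*

Scopes can be computed in polynomial time by iterating to a fixed point. For a separable triple, both $W(e,m)$ and $W(m,f)$ are proper subsets of $W(e,f)$. We can therefore build distributions in order of increasing $|W(e,f)|$.

### Finding Cuts

**Definition 4 (One-Way Cut)** *A one-way cut for $(e,f)$ is a set $U\subseteq W(e,f)$ that contains $\mathrm{head}(e)$ but not $\mathrm{tail}(f)$, and that no arc of $I(e,f)$ enters. We write $\delta(U)$ for the arcs of $I(e,f)$ that leave $U$.*

Every path in $I(e,f)$ from $\mathrm{head}(e)$ to $\mathrm{tail}(f)$ uses exactly one arc of $\delta(U)$. Splitting at that arc is thus deterministic, and the maximum likelihood weights are $n_{emf}/n_{ef}$.

The resulting log-loss is a sum over the arcs of the cut. For a separable triple, define
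$$c_{ef}(m)=\sum_{x}-\log\Big(\frac{n_{emf}}{n_{ef}}\;q_{em}(x[e,m])\;q_{mf}(x[m,f])\Big),\tag{1}$$
where $x$ ranges over the $n_{emf}$ routes containing the triple. For the other arcs $m\in I(e,f)$, let $c_{ef}(m)=0$ if $(e,m,f)$ is unseen, and $c_{ef}(m)=\infty$ if it is seen but not separable. The *cost* of $U$ is $\sum_{m\in\delta(U)}c_{ef}(m)$.

A cheapest one-way cut is an ordinary minimum cut. We give each arc $m$ the capacity $c_{ef}(m)$, and we add a reversed copy of infinite capacity, as in the closure problem (Picard 1976). We compute finite capacities to within $N^{-3}/2$, so the cut found is within $N^{-2}$ of optimal.

**Algorithm 1** LearnByCuts(dataset $X$, leaf size $b$)

1. Compute the scopes of all seen pairs.
2. For each seen pair $(e,f)$, in order of increasing $|W(e,f)|$:
   - If $|I(e,f)|\le b$, let $q_{ef}$ be the empirical distribution of $x[e,f]$, stored as a table.
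   - Otherwise, if no one-way cut has finite cost, mark the pair as *failed* and set $q_{ef}=0$.
   - Otherwise, find a cheapest one-way cut $U$. For each $m\in\delta(U)$ with $n_{emf}>0$, set
   $$q_{ef}(y\,m\,z)=\frac{n_{emf}}{n_{ef}}\,q_{em}(y)\,q_{mf}(z).$$
3. If a seen pair of a start arc and a stop arc has failed, report failure. Otherwise return $q(x)=\frac{n_{ef}}{T}\,q_{ef}(x[e,f])$, where $e$ and $f$ are the start and stop arcs of $x$.

**Proposition 1** *Algorithm 1 runs in time polynomial in $N$ and $T$. Unless it reports failure, $q$ is a probability distribution over simple routes. It is computed by a smooth, deterministic and decomposable circuit with $O(N^3+N^22^b)$ and-gates, each having $O(N)$ inputs.*

### Guarantees

The size bound of Proposition 1 does not grow with the dataset. Even so, the circuit fits the data as well as any hmap model.

**Theorem 2** *Let $H$ be any hmap of leaf size $b$ for which all routes of $X$ are valid. Then Algorithm 1 does not report failure, and for every hmap model $p$ on $H$,*
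$$\sum_{x\in X}-\log q(x)\;\le\;\sum_{x\in X}-\log p(x)+1.$$

The additive 1 is for the whole dataset, and comes only from rounding.

The proof, in Appendix B, has two steps. First, at each regional pair of $H$, the split made by $H$ is among the one-way cuts that the algorithm considers. This gives one inequality per pair.

Second, these inequalities must be combined. A direct induction does not work, since a child $q_{em}$ is fitted to all routes through $(e,m)$ and may be poor on those that continue to a particular $f$. However, every occurrence of a regional pair on a valid route is a node of that route's derivation tree. When we add the inequalities of all pairs, the losses of the children cancel exactly.

We now bound the loss on new routes. For $0<\gamma<1$, let $q^\gamma=(1-\gamma)q+\gamma2^{-N}$ be the mixture of $q$ with the uniform distribution over instantiations. Its marginals and MPEs follow immediately from those of $q$.

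**Theorem 3** *Let $D$ be any distribution whose routes are all valid for some hmap of leaf size $b$, and let $0<\varepsilon,\alpha<1$. Run Algorithm 1 on*
$$T=\tilde O\big((N^5+N^42^b)\,\varepsilon^{-2}\log(2/\alpha)\big)$$
*independent samples from $D$. With probability at least $1-\alpha$,*
$$\mathrm{KL}(D\,\|\,q^{\varepsilon/8})\;\le\;\inf_p\mathrm{KL}(D\,\|\,p)+\varepsilon,$$
*where $p$ ranges over all hmap models on all hmaps of leaf size $b$.*

Here $\tilde O$ hides logarithmic factors. The proof is in Appendix C. For $b=O(\log N)$, the running time and the sample size are polynomial. Nothing is assumed about the map, or about the depth or balance of the hierarchy.

## 5 Learning from Invalid Routes

A real dataset may be valid for no hmap with small leaves. To make use of invalid routes, (Shen et al. 2019) treated separate visits to a region as independent paths. We turn that idea into a generative model, and then compete with it.

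**Definition 5 (Re-entrant Model)** *A state of an hmap is a triple $(R,e,f)$, where $f$ leaves the region $R$, and $e$ either enters $R$ or crosses between its children. A re-entrant model draws a start arc $e$ and a stop arc $f$, and expands the state $(V,e,f)$. Each state $(R,e,f)$ has its own distribution, of mass at most one, over the following rules.*

- *If $R$ is a leaf, emit a simple path in $R$ from $\mathrm{head}(e)$ to $\mathrm{tail}(f)$.*
- *Otherwise, let $L$ be the child containing $\mathrm{head}(e)$. The state may **pass** to $(L,e,f)$, provided $\mathrm{tail}(f)\in L$. It may also **cross** at an arc $m$ from $L$ to the other child, which expands $(L,e,m)$, emits $m$, and expands $(R,m,f)$.*

Every route has exactly one derivation, since $m$ must be the first arc after $e$ that leaves $L$. The probability $p(x)$ is the product of the weights in this derivation. Some mass may go to walks that are not simple, and we do not renormalize. Hmap models are the special case in which a state passes whenever it can.

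Let $r_R(x)$ be the number of times that $x$ enters $R$ after its first entry, and define
$$\rho_H(x)=\sum_{R\in H}r_R(x)^2.$$
This is zero exactly for valid routes. It has no direct dependence on the length of the route or on the size of the map.

**A Grammar for All Hmaps.** Our learner uses one fixed grammar. It has an initial symbol, and a symbol $(h,e,f)$ for each $0\le h<n$, each arc $e$ with a head, and each arc $f$ with a tail. The index $h$ stands for the height of an unknown region. The rules are as follows.

- The initial symbol rewrites to $e\,(h,e,f)\,f$, for any $h$, start arc $e$ and stop arc $f$.
- For $h\ge1$, the symbol $(h,e,f)$ rewrites to $(h',e,f)$ or to $(h',e,m)\,m\,(h,m,f)$, for any $h'<h$ and $m\in A$.
- The symbol $(0,e,f)$ rewrites to any walk of at most $b$ arcs from $\mathrm{head}(e)$ to $\mathrm{tail}(f)$.

Each symbol has at most $\exp(\lambda)$ rules, where $\lambda=(b+3)\log(N+1)$. A symbol $(h,e,f)$ is *active* on a route $x$ if $e$ precedes $f$, and its *span* is then $x[e,f]$. The initial symbol is always active, with span $x$.

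**Algorithm 2** LearnBySpans(horizon $T$, leaf size $b$)

1. Set $\eta=\sqrt{\lambda/T}$. Give each symbol $v$ uniform weights $w_v$ on its rules.
2. In round $t$, predict with the current grammar $q_t$, and receive a route $x_t$.
3. For each active symbol $v$ and rule $j$, compute the probability $Q_v(j)$ that the right side of $j$ generates the span of $v$. Let $Q_v=\sum_jw_v(j)Q_v(j)$.
4. For each active symbol with $Q_v>0$, update
$$w_v(j)\leftarrow w_v(j)\,\frac{1+\eta\,Q_v(j)/Q_v}{1+\eta}.$$

Step 4 is the Soft-Bayes update of (Orseau, Lattimore, and Legg 2017), applied separately at each symbol. It differs from inside–outside training (Baker 1979) in that it uses no outside probabilities. Every symbol is trained on every span that it could explain, however unlikely the rest of the grammar is to use it.

Rules with $Q_v(j)=0$ are all rescaled by the same factor, which can be stored implicitly. After polynomial preprocessing, a route of $\ell$ arcs thus costs $O(n^2\ell^3)$ arithmetic operations.

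**Theorem 4** *Let $x_1,\dots,x_T$ be any sequence of routes. For every hmap $H$ of leaf size $b$, and every re-entrant model $p$ on $H$ with $K$ nonzero weights, Algorithm 2 satisfies*
$$\sum_{t=1}^T-\log q_t(x_t)\;\le\;\sum_{t=1}^T\big(-\log p(x_t)+3\rho_H(x_t)\big)+K\big(2\sqrt{\lambda T}+\lambda\big).$$

The proof is in Appendix D. We always have $K=O(nN^2(N+2^b))$. If the routes are drawn independently from any distribution $D$, then by convexity the average $\bar q$ of the predictions satisfies
$$\mathbb E\,\mathcal L_D(\bar q)\;\le\;\mathcal L_D(p)+3\,\mathbb E_{x\sim D}\,\rho_H(x)+K\big(2\sqrt{\lambda/T}+\lambda/T\big).$$

These grammars give exact likelihoods by chart parsing, which is what a route classifier needs. They are weaker than the circuits of Section 4: they are ambiguous, they may generate walks that are not simple, and we claim no MPE algorithm for them.

**The Price of Re-entries.** Some extra term appears to be unavoidable. In the *sparse noisy parity* problem, we receive samples $(z,y)$ with $z$ uniform in $\{0,1\}^d$. We must distinguish two cases. Either $y$ is an independent uniform bit, or $y$ is the parity of $k\ge1$ unknown coordinates of $z$, flipped with probability $1/4$. For small $k$, the known algorithms take time $d^{\Omega(k)}$; see (Valiant 2015).

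**Proposition 2** *Suppose that an online learner computes and evaluates its predictions in time $\mathrm{poly}(N,T)$. Suppose also that, for a constant $c>0$, its total log-loss on every sequence exceeds that of every re-entrant model of leaf size $0$ by at most $\mathrm{poly}(N)\,T^{1-c}$. Then sparse noisy parity can be solved in time $2^{O(k)}\mathrm{poly}(d)$.*

The proof, in Appendix E, uses the correlation between conjunctions and parities, as in (Feldman 2012).

## 6 Conclusion

We showed that finding a binary hmap for a set of routes is NP-hard. We also showed that, for valid routes and small leaves, one can learn in polynomial time a circuit that predicts as well as the best hmap, up to any given error. The circuit gives up the common vtree of a PSDD, but it keeps exact marginals and MPEs. For arbitrary simple routes, a grammar trained by local updates competes with all hmaps, up to a charge for re-entries.

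Our results are theoretical, and we have not evaluated the algorithms on GPS data. Two questions remain open: whether the charge for re-entries can be made linear, and whether Theorem 4 can be achieved by a deterministic circuit over simple routes.

## A Proof of Theorem 1

Membership in NP is clear. We reduce from monotone not-all-equal 3-SAT (Schaefer 1978). Here we must color variables with 0 and 1 so that no clause $C=(i,j,k)$ is monochromatic.

**The map.** There are two hubs $s$ and $t$. Each variable $i$ has two vertices $u_i,u_i'$. Each clause $C$ has a path of three vertices $C_1,C_2,C_3$. Every non-hub vertex is adjacent to both hubs, and all streets are two-way. The map is planar, as we can place the non-hub vertices on a line with one hub on each side. By adding unused variables, we may assume that $|A|>b$.

**The routes.** Call $\{u_i,u_i'\}$ an *opposed* pair. For each clause $C=(i,j,k)$, also call $\{C_1,u_i'\}$, $\{C_2,u_j\}$ and $\{C_3,u_k'\}$ opposed. The routes are:

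1. $s,v,t$ for each non-hub vertex $v$;
2. $v,s,w$ and $v,t,w$ for each opposed pair $\{v,w\}$;
3. $C_1,C_2,C_3$ for each clause $C$.

Suppose that all routes are valid for an hmap of leaf size $b$. By the routes of type 1, a region containing both hubs contains every vertex. The root is not a leaf, so its two children separate the hubs. Color each vertex by the child containing it.

Opposed vertices have different colors, since otherwise the route through the hub of the other color is invalid. Hence $C_1$ and $C_3$ have the colors of $u_i$ and $u_k$, while $C_2$ has the color opposite to $u_j$. If $u_i,u_j,u_k$ had one color, the route of type 3 would be invalid. So the colors of the $u_i$ solve the instance.

Conversely, take a solution. Extend it so that opposed vertices have different colors, and give the hubs different colors. Split the root by color. Each route then meets each child in consecutive vertices. If it has at most two vertices in a child, it is valid for every subset of that child.

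The only other case is a clause path contained in one child. For each such path, make $\{C_1,C_2\}$ and $\{C_1,C_2,C_3\}$ regions. These paths are disjoint, so we can complete the regions to an hmap with singleton leaves. All routes are valid for it.

**Learning.** Let $D$ be uniform on the $M$ routes. If the instance has a solution, then $D$ is an hmap model on the hmap just built. Indeed, the endpoints and the first split arc determine a route of two streets. Each later pair generates either the empty path or one prescribed arc.

Any hmap model within distance $1/(3M)$ of $D$ gives positive probability to all $M$ routes. Its hmap therefore makes them all valid, and we can check this. A learner as in the theorem would thus place an NP-complete problem in RP. ∎

## B Proofs of Proposition 1 and Theorem 2

### Proposition 1

We show by induction that, if $(e,f)$ has not failed, then $q_{ef}$ is a distribution over simple paths in $I(e,f)$ from $\mathrm{head}(e)$ to $\mathrm{tail}(f)$. We also show that it is positive on every training path $x[e,f]$.

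Both claims hold for tables. Consider a cut $U$ of finite cost. Each seen triple $(e,m,f)$ with $m\in\delta(U)$ is separable, and neither $(e,m)$ nor $(m,f)$ has failed. The paths generated by $q_{em}$ and $q_{mf}$ lie in the disjoint sets $W(e,m)$ and $W(m,f)$. Joining them by $m$ therefore gives a simple path in $I(e,f)$. Each training path $x[e,f]$ lies in $I(e,f)$, so it uses exactly one arc of $\delta(U)$. Hence the weights $n_{emf}/n_{ef}$ sum to one, and each training path has positive probability.

Represent $q_{ef}$ by an or-gate over the variables $I(e,f)$, with one and-gate for each split arc $m$. This and-gate combines the positive literal of $m$, the gates for $(e,m)$ and $(m,f)$, and the negative literals of all remaining arcs of $I(e,f)$. The or-gate is thus smooth.

By separability, the sets $\{m\}$, $I(e,m)$ and $I(m,f)$ are pairwise disjoint, so the and-gate is decomposable. Each generated path uses exactly one arc of $\delta(U)$, so the or-gate is deterministic.

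A table is an or-gate over at most $2^b$ complete instantiations of $I(e,f)$. The output gate selects a start arc and a stop arc in the same manner. Counting pairs and triples gives the size bound.

Finally, the algorithm solves at most $N^2$ minimum cut problems. Each probability in (1) is a product of $O(n)$ ratios of counts, so the capacities can be approximated in polynomial time. ∎

### Theorem 2

Fix $H$ and $p$. We may assume that $p$ is positive on $X$.

**Lemma 1** *Let $(e,f)$ be a seen pair, and let $R$ be a region containing $\mathrm{head}(e)$ and $\mathrm{tail}(f)$.*

*(a) We have $W(e,f)\subseteq R$.*

*(b) If $R$ has children $L\ni\mathrm{head}(e)$ and $L'\ni\mathrm{tail}(f)$, then no arc of $I(e,f)$ goes from $L'$ to $L$.*

*Proof.* Say that $(e,f)$ *leads to* $(e,m)$ and $(m,f)$ whenever $(e,m,f)$ is seen. Then $I(e,f)$ consists of the middle arcs of the seen triples $(e',m,f')$, over all pairs $(e',f')$ reachable from $(e,f)$.

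(a) Call a pair $(e',f')$ *inside* if $\mathrm{head}(e')$ and $\mathrm{tail}(f')$ are in $R$. A valid route stays in $R$ between any two of its vertices in $R$. So if $(e',f')$ is inside and $(e',m,f')$ is seen, then both ends of $m$ are in $R$, and $(e',m)$ and $(m,f')$ are inside. The claim follows by induction.

(b) Call an inside pair $(e',f')$ *forward* unless $\mathrm{head}(e')\in L'$ and $\mathrm{tail}(f')\in L$. For a forward pair, a valid path $x[e',f']$ consists of vertices of $L$ followed by vertices of $L'$, where either part may be empty. So if $(e',m,f')$ is seen, then $m$ does not go from $L'$ to $L$, and $(e',m)$ and $(m,f')$ are forward. The claim again follows by induction. ∎

**Lemma 2** *The nodes in the derivation tree of a valid route $x$ are exactly the regional pairs $(e,f)$ with $e$ preceding $f$ on $x$. Each appears once.*

*Proof.* Every node is such a pair. No pair repeats, since the children of a node cover disjoint, strictly shorter parts of its path.

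For each region $R$ that $x$ meets, let $e_R$ and $f_R$ be the unique arcs of $x$ that enter and leave $R$. Every regional pair on $x$ has the form $(e_R,f_R)$. We show, from the root down, that each of these is a node. The pair $(e_V,f_V)$ is the root of the tree. If $x$ meets only one child of $R$, then that child has the same pair as $R$. If $x$ meets both children, then $R=R(e_R,f_R)$, and their pairs are the two children of $(e_R,f_R)$ in the tree. ∎

**No seen regional pair fails.** We use induction on $|R(e,f)|$. If $R(e,f)$ is a leaf, then Lemma 1(a) gives $|I(e,f)|\le b$, so $q_{ef}$ is a table.

Otherwise, let $L\ni\mathrm{head}(e)$ and $L'\ni\mathrm{tail}(f)$ be its children. By Lemma 1(b), the set $U_H=L\cap W(e,f)$ is a one-way cut. Let $(e,m,f)$ be seen, with $m\in\delta(U_H)$. By Lemma 1(a), the arc $m$ goes from $L$ to $L'$, and we have $W(e,m)\subseteq L$ and $W(m,f)\subseteq L'$. So the triple is separable. The pairs $(e,m)$ and $(m,f)$ are regional, with smaller regions, so they have not failed. Hence $U_H$ has finite cost.

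A start arc and a stop arc always form a regional pair. So the algorithm does not report failure.

**Local inequalities.** For a seen regional pair, let $X_{ef}$ be the training routes on which $e$ precedes $f$. For $x\in X_{ef}$, write $\ell_{ef}(x)=-\log q_{ef}(x[e,f])$, which is finite. We use Gibbs' inequality: the empirical distribution minimizes log-loss among all nonnegative functions of total mass at most one.

If $R(e,f)$ is a leaf, this gives
$$\sum_{x\in X_{ef}}\ell_{ef}(x)\le\sum_{x\in X_{ef}}-\log p_{ef}(x[e,f]).\tag{2}$$
Otherwise, let $m_x$ be the arc of $x[e,f]$ from $L$ to $L'$. We claim that
$$\sum_{x\in X_{ef}}\ell_{ef}(x)\le N^{-2}+\sum_{x\in X_{ef}}\big(-\log\theta_{ef}(m_x)+\ell_{em_x}(x)+\ell_{m_xf}(x)\big).\tag{3}$$

If $q_{ef}$ is a table, apply Gibbs' inequality to the function $y\,m\,z\mapsto\theta_{ef}(m)q_{em}(y)q_{mf}(z)$, taken over the seen triples with $m\in\delta(U_H)$.

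If $q_{ef}$ comes from a cut, then the left side of (3) is the cost of that cut. This is at most $N^{-2}$ plus the cost of $U_H$. The cost of $U_H$ is the sum on the right side of (3), with $n_{emf}/n_{ef}$ in place of $\theta_{ef}(m)$. By Gibbs' inequality, using $\theta_{ef}$ instead cannot decrease that sum. This proves (3).

**Cancellation.** Add (2) and (3) over all seen regional pairs, of which there are at most $N^2$. By Lemma 2, each route $x$ contributes to the left side one term $\ell$ for every node of its derivation tree. It contributes the same terms to the right side, except for that of the root. After cancelling,
$$\sum_{x\in X}-\log q_{e_xf_x}(x[e_x,f_x])\le1+\sum_{x\in X}-\log p_{e_xf_x}(x[e_x,f_x]),$$
where $e_x$ and $f_x$ are the start and stop arcs of $x$. The algorithm uses the empirical distribution of $(e_x,f_x)$, so one more application of Gibbs' inequality proves the theorem. ∎

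## C Proof of Theorem 3

Let $\gamma=\varepsilon/8$. Fix an hmap model $p$, on an hmap $H$ of leaf size $b$, whose log-loss is within $\gamma$ of the infimum. The infimum is finite by assumption, so all routes of $D$ are valid for $H$.

Each local distribution of $p$ has at most $M=N^2+2^b$ options. Obtain $p'$ by mixing each one with the uniform distribution on its options, using weight $\gamma/N$. A route is generated by at most $2n\le N$ local choices. Hence every valid route satisfies
$$p'(x)\ge(1-\gamma)\,p(x)\qquad\text{and}\qquad0\le-\log p'(x)\le B:=N\log(NM/\gamma).$$
Every possible output $q$ also satisfies $0\le-\log q^\gamma(x)\le B$.

An output $q$ is determined by the following data:

- for each triple, its count if it is used as a split, and zero otherwise;
- the counts of the pairs of start and stop arcs;
- for each table, its scope and at most $2^b$ counts.

So the logarithm of the number of possible outputs is $O((N^3+N^22^b)\log(T+1))$.

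Let $\hat{\mathcal L}$ denote average log-loss on the sample. Apply Hoeffding's inequality and a union bound to $p'$ and to all possible $q^\gamma$. With probability at least $1-\alpha$, each of them has $|\hat{\mathcal L}-\mathcal L_D|\le\gamma$, provided that
$$T\ge C\,B^2\gamma^{-2}\big((N^3+N^22^b)\log(T+1)+\log(2/\alpha)\big)$$
for a large enough constant $C$. A sample size of the stated order meets this condition, which also gives $1/T\le\gamma$. Using Theorem 2 and $-\log(1-\gamma)\le2\gamma$, we get
$$\mathcal L_D(q^\gamma)\le\hat{\mathcal L}(q)+3\gamma\le\hat{\mathcal L}(p')+4\gamma\le\mathcal L_D(p')+5\gamma\le\mathcal L_D(p)+7\gamma.$$
This is within $8\gamma=\varepsilon$ of the infimum. Subtracting the entropy of $D$ completes the proof. ∎

## D Proof of Theorem 4

We may assume that $p(x_t)>0$ for all $t$. Identify the state $(R,e,f)$ with the symbol $(h,e,f)$, where $h$ is the height of $R$ and leaves have height zero. Regions of equal height are disjoint, so different states get different symbols. Each rule of $p$ becomes a rule of the grammar. The choice of start and stop arcs becomes a rule of the initial symbol, which we also count as a state.

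**One state.** Fix a state $v$ at which $p$ has $K_v\ge1$ nonzero weights $\theta(j)$. Suppose that $v$ is active in $T_v$ rounds. Let $S_v$ be the set of rounds in which the derivation of $x_t$ under $p$ uses $v$, and let $j_t$ be the rule that it uses. A derivation uses each state at most once.

We write $Q_{v,t}$ for the values computed in round $t$. The learner's weights stay positive, so $Q_{v,t}(j_t)>0$ for $t\in S_v$.

Each weight starts at $\exp(-\lambda)$ or more, and never exceeds one. Hence, for every rule $j$,
$$\sum_t\log\Big(1+\eta\,\frac{Q_{v,t}(j)}{Q_{v,t}}\Big)\le\lambda+\eta T_v,\tag{4}$$
where the sum is over the rounds that update $v$. All terms of this sum are nonnegative.

For $\theta,a>0$, we have
$$\log(1+\eta a)\ge\frac{\eta}{\theta+\eta}\,\big(1+\log(\theta a)\big).\tag{5}$$
Indeed, the left side is convex as a function of $\log a$. At $a=1/\theta$, its slope is $\eta/(\theta+\eta)$, and its value is $\log(1+\eta/\theta)\ge\eta/(\theta+\eta)$.

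In (4), keep only the rounds $t\in S_v$ with $j_t=j$, and apply (5) with $\theta=\theta(j)$. Multiply by $(\theta(j)+\eta)/\eta$, and add over the $K_v$ rules. Since $\sum_j\theta(j)\le1$, we obtain
$$|S_v|+\sum_{t\in S_v}\log\frac{\theta(j_t)\,Q_{v,t}(j_t)}{Q_{v,t}}\le\Big(\frac\lambda\eta+T_v\Big)(1+K_v\eta).$$
With $\eta=\sqrt{\lambda/T}$, this yields
$$\sum_{t\in S_v}\log\frac{\theta(j_t)\,Q_{v,t}(j_t)}{Q_{v,t}}\le(T_v-|S_v|)+K_v\big(2\sqrt{\lambda T}+\lambda\big).\tag{6}$$

**Cancellation.** A route repeats no arc. So $Q_{v,t}(j_t)$ is the product of $Q_{v',t}$ over the children $v'$ of $v$ in the derivation, and it is one at a leaf. When we add (6) over all states, the left side therefore telescopes to $\sum_t\log(p(x_t)/q_t(x_t))$. Also, $\sum_vK_v=K$. It remains to show that at most $3\rho_H(x)$ states are active but unused on a route $x$.

**Unused states.** A *visit* to $R$ is a maximal run of consecutive vertices of $x$ in $R$. An active state $(R,e,f)$ is used exactly when $\mathrm{head}(e)$ and $\mathrm{tail}(f)$ belong to the same visit. If it is unused, then $f$ ends a visit other than the first, which leaves $r_R$ choices for $f$. Moreover, $\mathrm{head}(e)$ belongs to a visit other than the last.

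If $R$ is a leaf, there are at most $r_R$ choices for $e$, and so at most $r_R^2$ unused states.

If $R$ has children $L$ and $L'$, then $e$ enters one of them. There are at most $r_L+r_{L'}+2$ such arcs on $x$, and at least one has its head in the last visit. So the number of unused states is at most
$$r_R\,(r_L+r_{L'}+1)\le2r_R^2+\tfrac12\big(r_L^2+r_{L'}^2\big).$$
Adding over all regions gives at most $\tfrac52\rho_H(x)$. ∎

## E Proof of Proposition 2

Take vertices $u_0,\dots,u_{d+1}$. For each $1\le i\le d+1$, join $u_{i-1}$ to $u_i$ by two directed paths, through new vertices $v_i^0$ and $v_i^1$. Routes from $u_0$ to $u_{d+1}$ correspond to strings $(z,y)$, with $y$ read from the last pair of paths.

For a set $S\subseteq\{1,\dots,d\}$ of size $k$, define $p_S$ as follows. The string $z$ is uniform. The bit $y$ is 1 with probability $1/4$ if $z$ vanishes on $S$, and it is uniform otherwise.

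We check that $p_S$ is a re-entrant model of leaf size 0. Split the root into $P=\{v_i^1:i\in S\}$ and its complement $R$. Split $R$ into $R_2=\{v_{d+1}^0,v_{d+1}^1,u_{d+1}\}$ and the remainder $R_1$. Split $P$, $R_1$ and $R_2$ down to singletons, always into an earlier and a later part of a topological order. The weights are as follows.

- At the root, the next crossing into $P$ selects the next $i\in S$ with $z_i=1$, and a pass means that there is none. The distribution of this choice depends only on the previous crossing. Each crossing back out of $P$ is forced.
- The last visit to $R$ is entered by the start arc exactly when $z$ vanishes on $S$. Its crossing from $R_1$ to $R_2$ determines $y$, and so can be given the required bias. All other states of $R$ pass.
- Within $P$, $R_1$ and $R_2$, the path is uniform among those joining its two ends. Given a crossing arc, its two halves are independent and again uniform.

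Now run the learner on $T$ samples, and compute $\Lambda=\sum_t\log(2^{d+1}q_t(x_t))$.

If $y$ is independent of $z$, then each $x_t$ is uniform and independent of $q_t$. Hence $\mathbb E[\exp(\Lambda)]\le1$, and $\Pr(\Lambda\ge3)\le\exp(-3)$.

If $y$ is a noisy parity on $S$, then the terms $\log(2^{d+1}p_S(x_t))$ are independent and lie in $[-1,1]$. Their mean is
$$2^{-k}\big(\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\big)>2^{-k}/8.$$
By assumption, $\Lambda$ is at least their sum minus $\mathrm{poly}(d)\,T^{1-c}$. For a suitable $T=2^{O(k)}\mathrm{poly}(d)$, Hoeffding's inequality then gives $\Lambda\ge3$ with probability at least $0.9$. Comparing $\Lambda$ with 3 distinguishes the two cases. ∎
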